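# CONVEX MODELS, MLE RATES AND DECREASING CHAINS

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Patilea's (2001) theorem on the rate of convergence of the maximum likelihood estimator (MLE) in a convex, possibly misspecified model. The original proof combines a peeling argument with a uniform inequality for empirical processes, which is itself obtained by chaining with adaptive truncation. We use neither peeling nor adaptive truncation. When a function is approached from above by a decreasing chain of brackets, every link is nonpositive, so its empirical mean has a sub-Gaussian upper tail governed by its second moment alone. Markov's inequality and a union bound then suffice. The argument removes one hypothesis of the theorem and gives an exponential bound for every sample size.

*AMS subject classifications.* Primary 62G20; secondary 60E15, 62G07.

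*Key words and phrases.* Bracketing entropy, chaining, convex models, maximum likelihood, misspecification.

**1. Introduction.** Let $X_1,X_2,\dots$ be independent observations with common law $Q$ on a measurable space $\mathscr X$, let $q$ be the density of $Q$ with respect to a $\sigma$-finite measure, and let $Q_n$ be the empirical measure of $X_1,\dots,X_n$. We write $Qf=\int f\,dQ$, $\|f\|^2=Qf^2$ and $\nu_n(f)=Q_nf-Qf$.

A model $\mathscr P$ is a set of nonnegative measurable functions, which need not integrate to one and need not include $q$. Following Patilea (2001), we call it *convex* if it is a convex set, or if $\mathscr P=\{p_\theta,\ \theta\in\Theta\}$ with $\Theta$ convex and $\theta\mapsto p_\theta$ concave. In either case, for $p,p'\in\mathscr P$ and $0<\tau<1$,

$$\tau p+(1-\tau)p'\le p''\quad\text{for some }p''\in\mathscr P.\tag{1.1}$$

We keep the standing assumptions of that paper. There is a *(pseudo-)true density* $p_0\in\mathscr P$, positive $Q$-a.s., with

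$$Q\log(p_0/p)\in[0,\infty]\quad\text{for all }p\in\mathscr P,\tag{1.2}$$

and almost surely there is a MLE $\hat p\in\mathscr P$, so that

$$Q_n\log\hat p=\sup_{p\in\mathscr P}Q_n\log p<\infty.\tag{1.3}$$

After deleting a $Q$-null set from $\mathscr X$, we may suppose that $q>0$ and $p_0>0$ everywhere. The error of estimation is measured by the divergences

$$h_\alpha^2(p,p_0)=\frac12\int\left(\sqrt{\frac{p}{p_\alpha}}-1\right)^2dQ,\qquad p_\alpha=\alpha p+(1-\alpha)p_0,\quad \alpha\in[0,1).$$

The main result of Patilea (2001), his Proposition 4.1, states that $h_\alpha^2(\hat p,p_0)=O_{\mathbf P}(\delta_n^2)$ when a bracketing entropy integral at scale $\delta_n$ is at most $\sqrt n\,\delta_n^2$. A set of probability at most $\delta_n^2$ on which $p_0$ is small may be ignored in computing the entropy. The result extends to misspecified convex models the Hellinger theory of van de Geer (1993, 2000); see also Wong and Shen (1995).

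Patilea's proof slices the model into shells around $p_0$ (peeling), passes to a generalized entropy based on Bernstein's inequality, and applies Theorem 5.11 of van de Geer (2000) on each shell. Most of the work lies in that theorem. Bernstein's inequality requires more than an $L_2$ bound on the links of a chain, so the chain is stopped, at each point of $\mathscr X$, when its bracket first becomes too wide. This is the adaptive truncation of Bass (1985) and Ossiander (1987); see Pollard (2002) and van de Geer and Lederer (2013) for later treatments. For well-specified convex models, Kim, Kur and Guntuboyina (2024) reduce the rate problem to bounding an expected supremum. To pass from there to bracketing entropy, they too quote a maximal inequality of Ossiander's type.

Our observation is that the chain never has to be stopped. Only an upper bound on $\nu_n(f)$ is needed. Running minima of upper brackets decrease towards $f$, so the links are nonpositive, and the upper tail of $\nu_n(v)$ for $v\le0$ is controlled by $\|v\|$ alone.

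The separate ingredients are known. Running minima already occur in the classical proofs, where they are followed by truncation [see van de Geer and Lederer (2013), Section 6, whose way of counting links and summing entropies we also use]. The sub-Gaussian bound for variables of one sign can be found in Maurer (2003). Replacing localization by a quadratic offset is the device of Liang, Rakhlin and Sridharan (2015), among others. We have not found in the literature the use of the sign of the links to dispense with adaptive truncation.

Section 2 derives what is needed from convexity, and Section 3 contains the chaining argument. Patilea's theorem is stated and proved in Section 4. These three sections use no outside result on empirical processes or on likelihoods. Section 5 gives two illustrations.

**2. Inequalities for convex models.** For $p\in\mathscr P$ put

$$f_p=\frac{p}{p_{1/2}}-1=\frac{p-p_0}{p+p_0},\qquad m(p)=-Qf_p.$$

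Thus $|f_p|\le1$ and $m(p)\le1$. Inequalities of the following kind are due to Patilea [(2001), Section 2 and (4.4)] and van de Geer [(2000), Lemma 10.14], and rest on ideas of Pfanzagl (1988, 1990). We prove them directly.

LEMMA 2.1. *For all $p\in\mathscr P$ and $\alpha\in[0,1)$,*

$$h_\alpha^2(p,p_0)\le m(p),\qquad \|f_p\|^2\le2m(p).\tag{2.1}$$

*Moreover, every MLE satisfies*

$$m(\hat p)\le\nu_n(f_{\hat p}).\tag{2.2}$$

PROOF. Let $r=p/p_0$ and $0<\tau\le1/2$. By (1.1) and (1.2), the function $\tau^{-1}\log(1+\tau(r-1))$ has a nonpositive $Q$-integral. It is at least $-2$ and tends to $r-1$ as $\tau\downarrow0$, so Fatou's lemma gives $Qr\le1$. Integrating the identity

$$\frac{(r-1)^2}{r+1}=(r-1)-2f_p,$$

we find that its left side has integral at most $2m(p)$. That left side dominates both $f_p^2$ and $(\sqrt r-1)^2$, because $1\le r+1\le(\sqrt r+1)^2$. Also $p/p_\alpha=r/(\alpha r+1-\alpha)$ lies between $1$ and $r$, whence $(\sqrt{p/p_\alpha}-1)^2\le(\sqrt r-1)^2$. This proves (2.1).

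Finally, $y-1\ge\log y$, (1.1) and (1.3) give $Q_nf_{\hat p}\ge Q_n\log\hat p-Q_n\log[(\hat p+p_0)/2]\ge0$, which is (2.2). □

Patilea allows the entropy to be computed either for the functions $p/p_{1/2}$ or for the functions $\sqrt{p/p_\beta}$. A change of variable reduces the second case to the first.

LEMMA 2.2. *For each $\beta\in(0,1)$ there is an increasing Lipschitz function $\psi_\beta$ on $[0,\beta^{-1/2}]$, depending only on $\beta$, such that $\psi_\beta(0)=0$ and $\psi_\beta(\sqrt{p/p_\beta})=p/p_{1/2}$ for all $p\in\mathscr P$.*

PROOF. The function is written out in the Appendix. □

We let $L_\beta\ge1$ denote a Lipschitz constant of $\psi_\beta$.

**3. Decreasing chains.** Below, an assertion holds "with probability at least $\pi$" if it holds on a measurable event of probability at least $\pi$. Our events involve finitely many fixed functions, so no measurability assumption on $\mathscr P$ or $\hat p$ is needed. The only probabilistic tool is the following standard bound.

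LEMMA 3.1. *Let $v\in L_2(Q)$ and $x>0$. If $\lambda>0$ and $\lambda v\le1$, then*

$$\mathbf P\left(\nu_n(v)>\lambda\|v\|^2+\frac{x}{n\lambda}\right)\le e^{-x}.\tag{3.1}$$

*If $v\le0$ and $\|v\|\le b$, where $b>0$, then*

$$\mathbf P\left(\nu_n(v)>2b\sqrt{x/n}\right)\le e^{-x}.\tag{3.2}$$

PROOF. Since $e^y\le1+y+y^2$ for all $y\le1$, we have $Qe^{\lambda v}\le\exp(\lambda Qv+\lambda^2\|v\|^2)$. By independence, $\mathbf E\exp(n\lambda\nu_n(v))\le\exp(n\lambda^2\|v\|^2)$, and Markov's inequality gives (3.1). If $v\le0$, every $\lambda>0$ is allowed, and $\lambda=b^{-1}\sqrt{x/n}$ gives (3.2). □

LEMMA 3.2. *Let $\mathscr F\subset L_2(Q)$ consist of functions bounded above by $1$, and let $\varepsilon>0$, $t\ge1$. Let $U_0,\dots,U_K$ be finite sets of measurable functions such that, for every $f\in\mathscr F$ and every $k\le K$, some $u_k\in U_k$ satisfies*

$$f\le u_k,\qquad\|u_k-f\|\le2^{-k}\varepsilon.$$

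*Put $a_k=\sqrt{(\log|U_k|+t)/n}$ and $s=\sum_{k=0}^K2^{-k}a_k$. Then, with probability at least $1-2e^{-t}$,*

$$\nu_n(f)\le\tfrac14\|f\|^2+2(\varepsilon+2s)^2+2^{-K}\varepsilon\qquad\text{for all }f\in\mathscr F.\tag{3.3}$$

PROOF. For each $f$ fix such $u_0,\dots,u_K$ and set $v_k=\min(1,u_0,\dots,u_k)$. Then

$$1\ge v_0\ge v_1\ge\dots\ge v_K\ge f,\qquad\|v_k-f\|\le2^{-k}\varepsilon.$$

Since $Q_nf\le Q_nv_K$ and $Q(v_K-f)\le2^{-K}\varepsilon$,

$$\nu_n(f)\le\nu_n(v_0)+\sum_{k=1}^K\nu_n(v_k-v_{k-1})+2^{-K}\varepsilon.\tag{3.4}$$

The link $v_k-v_{k-1}$ lies between $f-v_{k-1}$ and $0$. It is therefore nonpositive, with norm at most $2^{1-k}\varepsilon$.

As $f$ varies, there are at most $|U_0|$ functions $v_0$ and at most $|U_0|\cdots|U_k|$ links at level $k$. Let

$$x_k=n(a_0^2+\dots+a_k^2)=\log(|U_0|\cdots|U_k|)+(k+1)t.$$

Apply (3.1) with $\lambda=1/8$ and $x=x_0$ to each $v_0$, and (3.2) with $x=x_k$ to each link at level $k$. Outside an event of probability at most $\sum_{k\ge0}e^{-(k+1)t}\le2e^{-t}$ we obtain, for all $f$ and $1\le k\le K$,

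$$\nu_n(v_0)\le\tfrac18\|v_0\|^2+8a_0^2\le\tfrac14\|f\|^2+\tfrac14\varepsilon^2+8s^2,$$

$$\nu_n(v_k-v_{k-1})\le4\varepsilon\,2^{-k}(a_0+\dots+a_k).$$

Because $\sum_{k\ge j}2^{-k}=2\cdot2^{-j}$, the last bounds add up to at most $8\varepsilon s$. Insert these estimates in (3.4) and use $\frac14\varepsilon^2+8\varepsilon s+8s^2\le2(\varepsilon+2s)^2$. □

**4. Rates for the MLE.** For a family $\mathscr G$ of functions, let $H_B(u,\mathscr G,Q)$ be the logarithm of the least number of brackets $[g^L,g^U]$, with $\|g^U-g^L\|\le u$, needed to cover $\mathscr G$. Put

$$J_B(\delta,\mathscr G,Q)=\max\left\{\delta,\ \int_{\delta^2/c_1}^{\delta}H_B^{1/2}(u,\mathscr G,Q)\,du\right\}.$$

In Patilea (2001), $c_1$ is an unspecified large universal constant. Here any $c_1\ge4$ will do. For $\sigma\ge0$ and $\beta\in(0,1)$, the families in question are

$$\mathscr G_0^\sigma=\left\{\frac{p}{p_{1/2}}\mathbb 1_{\{p_0>\sigma\}},\ p\in\mathscr P\right\},\qquad\mathscr G_\beta'^{\,\sigma}=\left\{\sqrt{\frac{p}{p_\beta}}\,\mathbb 1_{\{p_0>\sigma\}},\ p\in\mathscr P\right\}.$$

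PROPOSITION 4.1. *Let $n\ge1$, $\delta>0$ and $\sigma\ge0$. Take either $\mathscr G=\mathscr G_0^\sigma$ and $L=1$, or $\mathscr G=\mathscr G_\beta'^{\,\sigma}$ and $L=L_\beta$. Suppose that*

$$Q(p_0\le\sigma)\le\delta^2,\qquad J_B(\delta,\mathscr G,Q)\le\sqrt n\,\delta^2.\tag{4.1}$$

*Then for every $t\ge1$, with probability at least $1-3e^{-t}$,*

$$h_\alpha(\hat p,p_0)\le11L\left(\delta+\sqrt{t/n}\right)\qquad\text{for all }\alpha\in[0,1).\tag{4.2}$$

PROOF. Since $h_\alpha\le1$ by (2.1), we may assume $\delta<1$. Write

$$\rho=\delta+\sqrt{t/n},\qquad A=\{p_0\le\sigma\},\qquad\mathscr F=\{f_p\mathbb 1_{A^c},\ p\in\mathscr P\},$$

and $H(u)=H_B(u,\mathscr G,Q)$. Let $K$ be the integer with $\delta/2<2^{-K}\le\delta$. As $H$ is nonincreasing and $2^{-K-1}\delta>\delta^2/4$,

$$\sum_{k=0}^K2^{-k}H^{1/2}(2^{-k}\delta)\le\frac2\delta\int_{\delta^2/4}^\delta H^{1/2}(u)\,du\le2\sqrt n\,\delta.\tag{4.3}$$

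For each $k\le K$ take a minimal cover of $\mathscr G$ by brackets $[g^L,g^U]$ of size $2^{-k}\delta$. Every bracket contains a member of $\mathscr G$, so $g^U\ge0$. Let $U_k$ consist of the functions $g^U-\mathbb 1_{A^c}$ if $\mathscr G=\mathscr G_0^\sigma$, and of the functions $\psi_\beta(g^U\wedge\beta^{-1/2})-\mathbb 1_{A^c}$ if $\mathscr G=\mathscr G_\beta'^{\,\sigma}$. These sets satisfy the hypothesis of Lemma 3.2 with $\varepsilon=L\delta$ (by Lemma 2.2 in the second case), and (4.3) gives $s\le2\rho$. Hence, by (3.3) and (2.1), with probability at least $1-2e^{-t}$ every $p\in\mathscr P$ satisfies

$$\nu_n(f_p\mathbb 1_{A^c})\le\tfrac12m(p)+2(L\delta+4\rho)^2+L\delta^2\le\tfrac12m(p)+51L^2\rho^2.$$

Next apply (3.1) with $v=\mathbb 1_A$, $\lambda=1$ and $x=t$. Since $|f_p|\le1$, with probability at least $1-e^{-t}$ every $p\in\mathscr P$ satisfies

$$\nu_n(f_p\mathbb 1_A)\le Q_n(A)+Q(A)\le3Q(A)+t/n\le3\rho^2.$$

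Add the last two displays at $p=\hat p$. By (2.2), $m(\hat p)\le\frac12m(\hat p)+54L^2\rho^2$. Therefore $h_\alpha^2(\hat p,p_0)\le m(\hat p)\le108L^2\rho^2$, which implies (4.2). □

COROLLARY 4.2 [Patilea (2001), Proposition 4.1]. *Let $\sigma(\delta)\ge0$ for $\delta>0$, and let $\mathscr G$ stand for $\mathscr G_0^{\sigma(\delta)}$, or for $\mathscr G_\beta'^{\,\sigma(\delta)}$ with a fixed $\beta\in(0,1)$. Let $\Phi(\delta)\ge J_B(\delta,\mathscr G,Q)$. If the positive numbers $\delta_n$ satisfy*

$$\delta_n^2\ge Q(p_0\le\sigma(\delta_n)),\qquad\sqrt n\,\delta_n^2\ge\Phi(\delta_n),$$

*then $h_\alpha^2(\hat p,p_0)=O_{\mathbf P}(\delta_n^2)$ for every $\alpha\in[0,1)$.*

PROOF. Condition (4.1) holds with $\delta=\delta_n$ and $\sigma=\sigma(\delta_n)$. Also $\Phi(\delta_n)\ge\delta_n$ forces $n^{-1/2}\le\delta_n$. So for all $n$ and all $t\ge1$ we have $h_\alpha(\hat p,p_0)\le11L(1+\sqrt t)\delta_n$ with probability at least $1-3e^{-t}$. □

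The original statement also requires $\Phi(\delta)/\delta^2$ to be nonincreasing. That condition serves to carry the entropy bound from one shell to the next, and it disappears along with the shells. Patilea notes that exponential bounds are available when $\sigma\equiv0$; inequality (4.2) provides one for every $\sigma$.

**5. Examples.** The following illustrations take entropy bounds as given. They play no part in the proof above.

EXAMPLE 1 (Monotone densities). Let $\mathscr P$ be the set of decreasing densities on $[0,\infty)$, and suppose that $Q(p_0^\gamma+p_0^{-\gamma})<\infty$ for some $\gamma\in(0,1)$. Patilea [(2001), proof of Corollary 5.6] shows that $H_B(u,\mathscr G_{1/2}'^{\,0},Q)\le D/u$ for all $u>0$ and some $D\ge1$. Then (4.1) holds with $\sigma=0$ and $\delta=(4D/n)^{1/3}$. Take $t=2\log n$ in (4.2) and apply the Borel–Cantelli lemma. His rate for the Grenander estimator, $h_\alpha^2(\hat p,p_0)=O(n^{-2/3})$, thus holds almost surely as well as in probability.

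EXAMPLE 2 (Finite-dimensional models). To avoid a logarithmic loss in parametric models, one measures entropy only near $p_0$, as in Patilea's Example 4. The proof of Proposition 4.1 covers this without change: if $\mathscr G$ and $\mathscr F$ are built from a fixed subset $\mathscr P'\subset\mathscr P$, then with probability at least $1-3e^{-t}$ either $\hat p\notin\mathscr P'$ or (4.2) holds.

Suppose that, for some $D\ge1$, the families $\mathscr G(R)=\{p/p_{1/2},\ p\in\mathscr P,\ h_0(p,p_0)\le R\}$ satisfy

$$H_B(u,\mathscr G(R),Q)\le D\log(eR/u),\qquad0<u\le R.$$

By the Cauchy–Schwarz inequality, $\int_0^RH_B^{1/2}(u,\mathscr G(R),Q)\,du\le\sqrt{2D}\,R$. For $44^2\sqrt{2D/n}\le R\le2$ we may therefore take $\sigma=0$, $\delta=R/44$ and $t=n\delta^2$. This shows that $R/2<h_0(\hat p,p_0)\le R$ has outer probability at most $3\exp(-nR^2/44^2)$. Since $h_0\le1$, summing over dyadic $R$ gives $h_0^2(\hat p,p_0)=O_{\mathbf P}(D/n)$.

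## APPENDIX

PROOF OF LEMMA 2.2. For $0\le y\le\beta^{-1/2}$ let

$$\psi_\beta(y)=\frac{2(1-\beta)y^2}{1+(1-2\beta)y^2},\qquad\text{so that}\qquad\psi_\beta'(y)=\frac{4(1-\beta)y}{[1+(1-2\beta)y^2]^2}.$$

The quantity $1+(1-2\beta)y^2$ lies between the positive numbers $1$ and $(1-\beta)/\beta$. Hence $\psi_\beta'$ is nonnegative and bounded. Substituting $y^2=p/p_\beta\le1/\beta$ gives $\psi_\beta(y)=2p/(p+p_0)$. □
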